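# Phantom curves in overfitted semiparametric mixtures of nonparametric regressions

Claude

*Autonomous unpublished manuscript*

**Abstract** The global EM-type algorithm of Xiang and Yao (2018) fits a mixture of smooth regression curves with constant proportions and variances. We ask what it returns when two curves are fitted to Gaussian data generated by one. We consider compactly supported kernels and bandwidths $h\asymp n^{-\gamma}$ with $1/3\le\gamma<1$. The initial value splits the kernel estimate into two parallel copies, either with equal proportions and any fixed gap or with arbitrary proportions and a small fixed gap. With probability tending to one, the fitted curves do not merge, however long the algorithm runs. They stay nearly parallel, at a distance of exact order $(nh)^{-1/7}$. If $\gamma>1/3$, the fitted proportions tend to $1/2$ and the distance is asymptotically $\sigma\{96/(nh\sqrt{\kappa_2})\}^{1/7}$, where $\sigma^2$ is the error variance and $\kappa_2$ is the variance of the kernel. If $\gamma=1/3$, the proportions have an explicit nondegenerate limit law. The spurious component raises the log-likelihood by an amount of exact order $h^{-1}(nh)^{-1/7}$, and we also find its constant.

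**Keywords** EM algorithm · Kernel regression · Number of components · Overfitted mixtures · Semiparametric mixture models

## 1 Introduction

Mixtures of regressions describe populations in which the response follows one of several unobserved relationships with a covariate. Their nonparametric versions are usually fitted by EM-type algorithms whose M-step is a kernel smoother. See Huang and Yao (2012), Huang et al. (2013), and more recently Skhosana et al. (2024) and Skhosana and Yao (2026). Xiang and Yao (2018) keep the proportions and variances constant, and their global EM-type algorithm (GEM) updates these constants together with the curves. Their theory assumes that the number of components is correct. They leave open how to choose this number and how to count degrees of freedom for that purpose.

In this article, we ask what GEM returns when it is asked for two curves and there is only one. Parametric theory suggests that the components should merge up to sampling error, or that one should disappear. In a normal mixture with unknown common variance, the distance between the fitted means is a random quantity of order $n^{-1/8}$ (Chen and Chen 2003). Dwivedi et al. (2020) proved this rate, up to an arbitrarily small loss in the exponent, for EM with equal weights and variances. Luo and Hashemi (2025) follow EM and its weights in an overspecified mixture of linear regressions. Under suitable priors, the posterior empties the extra component (Rousseau and Mengersen 2011).

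GEM behaves differently. For Gaussian errors, bandwidths $h\asymp n^{-\gamma}$ with $1/3\le\gamma<1$, and the parallel initial values of Sect. 2.2, we show that it holds the two curves apart at a distance of order $(nh)^{-1/7}$. When $\gamma>1/3$, this distance is asymptotically nonrandom and does not depend on the regression function or the design density. The algorithm then also equalizes the proportions, so a homogeneous sample is reported as two groups of equal size. The exponent $\gamma=1/3$, which corresponds to the undersmoothing rule in the simulations of Xiang and Yao (2018), is critical for the proportions.

The closest earlier work is Dwivedi et al. (2020). The sixth-order contraction that they found is one of the two terms in our equation for the gap. The other term is produced by smoothing and has no parametric counterpart. We also use the known fact that unequal variances can cancel the third cumulant of a normal mixture (Chen and Li 2009; Ho and Nguyen 2016). Smoothing within EM goes back to Silverman et al. (1990) and Nychka (1990). Our mechanism, in which fluctuations select a point along a nearly flat direction, resembles "order by disorder" in physics (Villain et al. 1980).

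Section 2 describes the algorithm and states the results. Section 3 evaluates them in two examples, and Sect. 4 discusses their limits. The proofs are in the Appendix.

## 2 Estimation procedure and asymptotic properties

### 2.1 The overfitted model

The fitted model is

$$Y|_{X=x}\sim\pi_1\phi(Y|m_1(x),\sigma_1^2)+\pi_2\phi(Y|m_2(x),\sigma_2^2),\tag{1}$$

where $\phi(\cdot|\mu,\sigma^2)$ is the normal density and $\pi_1+\pi_2=1$. All proportions, variances and curves are unknown. The data come from a single curve:

$$Y_i=m(X_i)+\sigma\epsilon_i,\qquad \epsilon_i\sim N(0,1),\qquad i=1,\dots,n,\tag{2}$$

where $X_i$ has density $f$ on $[0,1]$. For a kernel $K$, let $K_h(x)=K(x/h)/h$ and $\kappa_2=\int x^2K(x)dx$. Write $\rho=\pi_1\pi_2$ and $h=c_0n^{-\gamma}$. The one-component fit is

$$\hat m(x)=\frac{\sum_iK_h(X_i-x)Y_i}{\sum_iK_h(X_i-x)},\qquad \hat\sigma^2=\frac1n\sum_i\{Y_i-\hat m(X_i)\}^2 .$$

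### 2.2 Computing algorithm

We study GEM with the curves evaluated at every design point. A superscript $+$ denotes the next iterate.

**E-step** Compute $p_{ij}\propto\pi_j\phi(Y_i|m_j(X_i),\sigma_j^2)$, with $p_{i1}+p_{i2}=1$.

**M-step** Set

$$\pi_j^+=\frac1n\sum_ip_{ij},\qquad m_j^+(x)=\frac{\sum_ip_{ij}Y_iK_h(X_i-x)}{\sum_ip_{ij}K_h(X_i-x)},\qquad \sigma_j^{2+}=\frac{\sum_ip_{ij}\{Y_i-m_j^+(X_i)\}^2}{\sum_ip_{ij}} .$$

We start from $m_1^{(0)}=\hat m+\pi_2^{(0)}g^{(0)}$ and $m_2^{(0)}=\hat m-\pi_1^{(0)}g^{(0)}$, with a common variance, in one of three ways.

- (I1) $\pi_1^{(0)}=1/2$, and the gap $g^{(0)}$ and the variance are any fixed positive numbers.
- (I2) $\pi_1^{(0)}\in(0,1)$ is fixed, $g^{(0)}\in(0,\sigma g_0]$ is fixed, and the variance is $\hat\sigma^2-\rho^{(0)}(g^{(0)})^2$. Here $g_0>0$ is a sufficiently small constant, which may depend on $\pi_1^{(0)}$ and on the quantities in (C1)–(C3).
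- (I3) $\pi_1^{(0)}=1/2$, the gap satisfies $(nh)^{-0.144}\le g^{(0)}\to0$, and the variance is as in (I2).

### 2.3 Asymptotic properties

Define

$$\Gamma_n(\pi_1)=\left\{\frac{27}{4nh\sqrt{\kappa_2}\,\rho^{3/2}(1-\rho)^2}\right\}^{1/7},\qquad\text{so that}\quad\Gamma_n(1/2)=\left(\frac{96}{nh\sqrt{\kappa_2}}\right)^{1/7}.$$

**Theorem 1** *Assume (C1)–(C3) of the Appendix, and start GEM from (I1), (I2) or (I3). Then $\inf_l\rho^{(l)}$ is bounded away from zero in probability. Let $l_n/(nh)^{6/7}\to\infty$ and write $\Gamma=\Gamma_n(\pi_1^{(l)})$. Uniformly in $l\ge l_n$ and $x\in[0,1]$,*

$$m_1^{(l)}(x)=m(x)+\sigma\Gamma\{\pi_2^{(l)}+o_p(1)\},\qquad m_2^{(l)}(x)=m(x)-\sigma\Gamma\{\pi_1^{(l)}+o_p(1)\},$$

$$\sigma_j^{2(l)}=\sigma^2-\tfrac13\sigma^2\Gamma^2\{1-(\pi_j^{(l)})^2+o_p(1)\}.$$

The gap is of larger order than the parametric $n^{-1/8}$. Since $0.144>1/7$, (I3) includes initial gaps of smaller order than $\Gamma$. From these, the algorithm moves away from the truth.

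The informal explanation is as follows. The variances in (1) are constant, so the fit can follow the noise in the squared residuals only by letting the gap $m_1-m_2$ fluctuate. Smoothing a fluctuating positive function raises its geometric mean, and this pushes the curves apart. The variances absorb the resulting changes in the second and third cumulants, so only the fourth cumulant pulls the curves together. With $\sigma=1$, the average gap $g$ follows

$$\Delta\log g\approx\frac1{2nh\sqrt{\kappa_2\rho}\;g}-\frac2{27}\rho(1-\rho)^2g^6 ,$$

whose equilibrium is $\Gamma_n$. Lemma 5 gives the precise statement.

The proportions move on a slower time scale. Define

$$\Psi(\pi_1)=\frac{(\pi_1-\pi_2)(3-2\rho)}{4\sqrt\rho\,(1-\rho)},\qquad \beta_n=\frac{2h\sqrt{\kappa_2}}{\sigma}\sum_i\{Y_i-\hat m(X_i)\}.$$

Since $|\Psi|$ decreases in $\rho\in(0,1/4]$, $\Psi$ is an increasing bijection from $(0,1)$ to $\mathbb R$. Let $\bar K(y)=\int_{-\infty}^yK$, and put

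$$c_K=\int_0^1\frac{\int_y^1xK(x)dx}{\bar K(y)}dy,\qquad \Lambda(x)=1-\int_0^\infty\frac{K(x-y)}{\bar K(y)}dy,$$

$$\mathfrak b=\kappa_2\int_0^1\left(\tfrac12m''f+m'f'\right)+c_K\{f(0)m'(0)-f(1)m'(1)\}.$$

**Theorem 2** *Under the assumptions of Theorem 1, if $l_n/(nh)^{8/7}\to\infty$, then*

$$\sup_{l\ge l_n}|\pi_1^{(l)}-\Psi^{-1}(\beta_n)|\xrightarrow{P}0 .$$

(i) *If $\gamma>1/3$, then $\beta_n\xrightarrow{P}0$. Hence $\pi_1^{(l)}=1/2+o_p(1)$ and $m_1^{(l)}(x)-m_2^{(l)}(x)=\sigma\Gamma_n(1/2)\{1+o_p(1)\}$, uniformly in $l\ge l_n$ and $x$.*

(ii) *If $\gamma=1/3$, then*

$$\beta_n\xrightarrow{D}N\left(-\frac{2\sqrt{\kappa_2}\,c_0^3\,\mathfrak b}{\sigma},\ 4\kappa_2c_0^3\{f(0)+f(1)\}\int_0^2\Lambda^2\right).$$

The variance in (ii) is positive, because $\Lambda(0)=1-\log2$.

### 2.4 Choosing the number of components

Let $T^{(l)}$ be the log-likelihood of (1) at the $l$th iterate, minus $\sum_i\log\phi(Y_i|\hat m(X_i),\hat\sigma^2)$.

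**Theorem 3** *Under the assumptions of Theorem 1, if $l_n/(nh)^{6/7}\to\infty$, then uniformly in $l\ge l_n$,*

$$T^{(l)}=\frac{11}{16}\sqrt{\frac{\rho^{(l)}}{\kappa_2}}\;\frac{\Gamma_n(\pi_1^{(l)})}{h}\,\{1+o_p(1)\}.$$

Thus $h^{-1}(nh)^{-1/7}$ is the critical order of the penalty for an information criterion that compares these two fits under (2). A penalty of smaller order, such as the BIC charge for the two extra constants, selects the phantom component with probability tending to one. A penalty of larger order rejects it. The charge of order $1/h$ per curve suggested by Fan et al. (2001) exceeds the critical order by a factor $(nh)^{1/7}$.

## 3 Examples

The examples evaluate the limiting formulas. They are not simulations.

*Example 1* For the Epanechnikov kernel, $\kappa_2=1/5$. The limiting gap in Theorem 2(i) equals $0.80\sigma$, $0.30\sigma$ and $0.11\sigma$ at $nh=10^3$, $10^6$ and $10^9$. Halving it requires multiplying $nh$ by 128.

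*Example 2* Let $f\equiv1$ and $h=c_0n^{-1/3}$. Then $\mathfrak b=(\kappa_2/2-c_K)\{m'(1)-m'(0)\}$, and $c_K>\kappa_2/2$ because $\bar K<1$ near zero. If $m'(1)>m'(0)$, the upper curve tends to receive the larger weight, and the limit law of $\pi_1$ concentrates at 1 as $c_0\to\infty$. If $m'(1)=m'(0)$, the law is symmetric about $1/2$ and splits between 0 and 1 as $c_0\to\infty$.

## 4 Discussion

An overfitted GEM fit can look like evidence of heterogeneity: it has two smooth curves that never cross, balanced proportions, and a large gain in likelihood. Theorems 1–3 quantify each of these features for homogeneous data.

The results concern all late iterates from the stated initial values. We do not prove that the iterates converge to a single point, and we do not treat initial curves that cross or interpolation from a coarse grid. Our error bounds decay slowly, so we make no claim about accuracy in moderate samples. Bandwidths with $\gamma<1/3$ are not covered. Example 2 suggests that one proportion then tends to zero, but this remains a conjecture.

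## Appendix

### Technical conditions

- (C1) Model (2) holds with $\sigma>0$, i.i.d. pairs $(X_i,\epsilon_i)$, and $\epsilon_i$ independent of $X_i$. On $[0,1]$, $f$ is positive and continuously differentiable, and $m$ is twice continuously differentiable.
- (C2) $K$ is a symmetric Lipschitz probability density supported in $[-1,1]$, $K(0)>0$, and $K'$ has bounded variation.
- (C3) $h=c_0n^{-\gamma}$ with $c_0>0$ and $1/3\le\gamma<1$.

### Notation

By scale equivariance, take $\sigma=1$. Put

$$\eta=(nh)^{-1/7},\qquad \nu=(nh)^{-1/2}\log n,\qquad \omega=\pi_2-\pi_1 .$$

For large $n$, $h\le\nu$ and $n^{-1/2}\log n\le\nu^{3/2}$.

Fix $\varepsilon>0$. Call $(g,\pi_1)$ *admissible* if $\varepsilon\le\pi_1\le1-\varepsilon$, $0<g\le g_1$ and

$$N:=g^{3.45}\ge\nu .$$

The decimal exponents below only leave room for constants and logarithms. The estimates in Lemmas 1–5 hold on one event of probability tending to one, simultaneously for all admissible pairs. Their constants are nonrandom and depend only on $\varepsilon$ and (C1)–(C3). The constant $g_1$ is chosen small after them.

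For a function $\psi$ on $[0,1]$, let

$$\|\psi\|=\sup|\psi|+h\sup|\psi'|,\qquad|\psi|_*=\int(|\psi|+h|\psi'|).$$

**For functions, $O(\cdot)$ refers to $\|\cdot\|$** unless stated otherwise. For a vector $V$, put

$$\langle V\rangle=\frac1n\sum_iV_i,\qquad \hat f(x)=\frac1n\sum_iK_h(X_i-x),\qquad SV(x)=\frac{\sum_iK_h(X_i-x)V_i}{n\hat f(x)},\qquad\chi=\hat f/f .$$

Inside $\langle\cdot\rangle$ and $S$, functions are evaluated at the design points. The nonrandom counterpart of $S$ is

$$\bar S\psi(x)=\frac1{\varpi(x)}\int_0^1K_h(x-y)\sqrt{f(x)f(y)}\,\psi(y)dy,$$

where $\varpi$ is defined by $\bar S1=1$. This Markov operator is self-adjoint for $(\psi_1,\psi_2)=\int\varpi\psi_1\psi_2$. Let $\mathcal E(\psi)=(\psi,(I-\bar S)\psi)$.

A *field* is a sum of boundedly many vectors $\psi(X_i)F(\epsilon_i,\theta(X_i))$ with $\|\psi\|+\|\theta\|\le C$. Here $F(y,\theta)$ belongs to a fixed finite list of functions that are smooth in $\theta$ on a compact box, with $F$ and each $\theta$-derivative bounded by a polynomial in $y$. The function $\bar V(x)$ is obtained by replacing $F$ with $E F(\epsilon,\cdot)$, holding $\psi$ and $\theta$ fixed. A field is *centred* if $\bar V=O(N)$.

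### Preliminary lemmas

**Lemma 1** *Uniformly over fields $V$ and Lipschitz functions $\psi$,*

$$\langle\psi V\rangle=\int\psi\bar Vf+O(\nu|\psi|_*),\qquad S(\psi V)=\bar S(\psi\bar V)+O(\nu\|\psi\|).\tag{3}$$

*If $V_i=F(\epsilon_i,\theta(X_i))$ and $\theta_0$ is constant, then*

$$\langle V\rangle=\langle\bar V\rangle+O(\nu^{3/2}+\nu\|\theta-\theta_0\|).\tag{4}$$

*Both $\langle\psi\rangle$ and $\langle\chi\psi\rangle$ equal $\int\varpi\psi+O(\nu\|\psi\|)$. If $V$ is centred, then*

$$\langle\psi V\rangle=O(N|\psi|_*),\qquad S(\psi V)=O(N\|\psi\|),\qquad S(mV)-mSV=O(hN),\tag{5}$$

*and each of $\langle\psi SV\rangle$, $\langle\chi\psi SV\rangle$ and $(\psi,SV)$ equals*

$$\langle V\bar S\psi\rangle+O(N^2\|\psi\|).\tag{6}$$

*Finally, $\hat m=m+O(\nu)$, $\hat\sigma^2=1+O(\nu^{3/2})$, $\langle|Sm-m|\rangle=O(h\nu)$, and $b:=\langle Y-\hat m\rangle=O(N^2)$.*

*Proof* Truncate at $|\epsilon_i|\le\log n$, and apply Bernstein's inequality on a net of polynomial size. For all constant $\theta$ and all intervals $I$ of length at most $2h$,

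$$\Big|\frac1n\sum_{X_i\in I}F(\epsilon_i,\theta)-EF(\epsilon,\theta)\int_If\Big|\le h\nu .$$

The same holds for $\partial_\theta F$, and for $I=[0,1]$ the bound is $\nu^{3/2}$. On $I$, write $\psi(x)F(y,\theta(x))$ as its value at the left endpoint plus the integral of its differential. For $\psi$ of bounded variation, this gives

$$\Big|\frac1n\sum_{X_i\in I}\psi(X_i)V_i-\int_I\psi\bar Vf\Big|\le Ch\nu\Big(\sup_I|\psi|+\mathrm{TV}_I\,\psi\Big).\tag{7}$$

Summing over a partition proves the first part of (3). Applying (7) to $\psi K_h(\cdot-x)$ and to its $x$-derivative proves the second part, since $f(y)=f(x)+O(h)$ in the window. It also gives $\varpi=\hat f+O(\nu)$. Moreover, $\chi=O(1)$, and $\chi=1+O(\nu)$ on $[h,1-h]$, so $|\chi-1|_*=O(\nu)$. The formulas for $\langle\psi\rangle$ and $\langle\chi\psi\rangle$ follow.

For (4), write $F(y,\theta)-F(y,\theta_0)$ as $\theta-\theta_0$ times an averaged derivative, and use (3). The first two bounds in (5) follow from (3). The third follows from (7) with the extra factor $m-m(x)$. For (6), the symmetry of $K$ gives

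$$\langle\chi\psi SV\rangle=\langle V\hat fS(\psi/f)\rangle,\qquad\text{where}\quad\hat fS(\psi/f)=\chi\bar S\psi+O(\nu\|\psi\|).$$

Now use (5) and $|\chi-1|_*=O(\nu)$.

By (7) and Taylor's formula, $Sm-m$ is $O(h)$ everywhere and $O(h\nu)$ pointwise on $[h,1-h]$. The last assertions follow from this and from (3), (4) and (6). □

Let $\xi_i=\epsilon_i^2-1$, and let $\bar s_k(x,y)$ be the Lebesgue kernel of $\bar S^k$. Define $\lambda=2\rho g^2$ and

$$\Xi(x)=\frac1n\sum_i\frac{\bar s_1(x,X_i)\xi_i}{f(X_i)},\qquad W=W_\lambda=\sum_{k\ge0}(1-\lambda)^k\bar S^k\Xi,\qquad D=\frac1{2nh\sqrt{\kappa_2\rho}\;g}.$$

Then $W=(1-\lambda)\bar SW+\Xi$ and $D=O(g^{5.9})$.

**Lemma 2**

(i) *The spectrum of $\bar S$ lies in $[-1+c,1]$ for some $c>0$. Also $\|\bar S\psi\|\le C\sup|\psi|$ and $h\|(\bar S\psi)'\|_2\le C\mathcal E(\psi)^{1/2}$.*

(ii) *$\Xi=S\xi+O(\nu^2)=O(\nu)$, $\langle\Xi\rangle=O(g^{5.1})$ and $\langle\epsilon\Xi\rangle=O(g^8)$.*

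(iii) *$W=O(g^{1.78})$.*

(iv) *Both $\mathcal E(W)$ and $\lambda(W,W)$ equal $D+O(g^{6.3})$.*

*Proof* (i) We have

$$(\psi,(I\pm\bar S)\psi)=\frac12\iint K_h(x-y)\sqrt{f(x)f(y)}\{\psi(x)\pm\psi(y)\}^2dxdy .$$

Partition $[0,1]$ into cells $I$ of length $\asymp h$, so short that $K_h(x-y)\ge c/h$ on $I\times I$. Since $\iint_{I\times I}\{\psi(x)+\psi(y)\}^2\ge2|I|\int_I\psi^2$, the spectral bound follows.

Next, $|\partial_x\bar s_1|\le Ch^{-2}1\{|x-y|\le h\}$ and $\int\partial_x\bar s_1\,dy=0$. This gives the bound on $\|\bar S\psi\|$ and

$$h^2\|(\bar S\psi)'\|_2^2\le\frac Ch\iint_{|x-y|\le h}\{\psi(x)-\psi(y)\}^2dxdy .$$

Splitting $[x,y]$ into a fixed number of short equal steps bounds the right side by $C\mathcal E(\psi)$.

(ii) The first two claims follow from (7), (6) and (4). Because $E\epsilon\xi=0$, the double sum $\langle\epsilon\Xi\rangle$ has mean zero. Its variance is $O(n^{-2}h^{-1})=o(\nu^5)$, so Chebyshev's inequality gives the last claim.

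(iii) Fix $x$ and let $\psi_k=\bar s_k(x,\cdot)/\varpi=\bar S^{k-1}\psi_1$. Then $\|\psi_k\|_1\le C$ and $\|\psi_1\|_2^2\le C/h$. By (i) and the spectral theorem, $\mathcal E(\psi_k)\le C/(kh)$, so $\|\psi_{k+1}'\|_2^2\le C/(kh^3)$. We use the inequality of Nash (1958) on $[0,1]$:

$$\|\psi\|_2^2\le C\big(\|\psi\|_1^{4/3}\|\psi'\|_2^{2/3}+\|\psi\|_1^2\big).$$

It gives $\|\psi_{k+1}\|_2^2\le Ch^{-1}(k+1)^{-1/3}$ for $k\le1/h$. Bernstein's inequality and a union bound then give

$$\sup|\bar S^k\Xi|\le C\nu(k+1)^{-1/6}+C\nu^2,\qquad k\le1/h .$$

The terms of $W$ with $k>1/h$ are negligible, because $\lambda/h\ge cg^{-1.45}$. Hence $\sup|W|\le C\nu\lambda^{-5/6}=O(g^{1.78})$. The equation for $W$ and (i) give the bound on its derivative.

(iv) Let

$$c_k=(\Xi,\bar S^k\Xi)=\frac1{n^2}\sum_{i,i'}\xi_i\xi_{i'}\frac{\varpi(X_i)\bar s_{k+2}(X_i,X_{i'})}{f(X_i)f(X_{i'})}.$$

We have $\bar s_k\le C/h$, and $\bar s_1(x,y)=K_h(x-y)\{1+O(h)\}$ for $x\in[h,1-h]$. Since $E\xi^2=2$, it follows that

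$$Ec_k=\frac2{nh}\big\{K^{*(k+2)}(0)+O((k+1)h)\big\},\qquad \operatorname{Var}c_k\le\frac C{n^2h}.$$

Now

$$\mathcal E(W)=\sum_k(k+1)(1-\lambda)^k(c_k-c_{k+1}),\qquad \lambda(W,W)=\lambda\sum_k(k+1)(1-\lambda)^kc_k .$$

In both sums, the coefficient of $c_k$ is at most $C\exp(-cg_*^2k)$ in absolute value, where $g_*=\nu^{1/3.45}\le g$. Replace $c_k$ by $2K^{*(k+2)}(0)/(nh)$. Uniformly in $\lambda$, the error is bounded by a random variable with mean at most

$$C(nh)^{-1}(h^{1/2}g_*^{-2}+hg_*^{-4})\le Cg_*^{6.35}.$$

By Markov's inequality, the error is $O(g^{6.3})$.

Let $\varphi$ be the characteristic function of $K$. After the replacement, the two sums are

$$\frac1{\pi nh}\int\frac{\varphi^2(1-\varphi)}{\{1-(1-\lambda)\varphi\}^2}dy\qquad\text{and}\qquad\frac1{\pi nh}\int\frac{\lambda\varphi^2}{\{1-(1-\lambda)\varphi\}^2}dy .$$

We have $1-\varphi(y)=\kappa_2y^2/2+O(y^4)$, $\varphi\in L^2$, and $\sup_{|y|\ge1}|\varphi|<1$. So each integral equals $\pi/(2\sqrt{\lambda\kappa_2/2})+O(1)$, which proves (iv). □

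### The fitted density

Describe a state of the algorithm by $\pi_1$ and

$$M=\pi_1m_1+\pi_2m_2,\quad\mu=M-m,\quad d=m_1-m_2,\quad\tau=\pi_1\sigma_1^2+\pi_2\sigma_2^2,\quad s=\sigma_1^2-\sigma_2^2 .$$

At a given $x$, let $\ell$ be the fitted log density of $y=Y-m(x)$. We also use the coordinates $\theta=(\mu,t,d,\zeta,\pi_1)$, where

$$t=1+u=\tau+\rho d^2,\qquad s=-\omega d^2/3+d^3\zeta .$$

Put $a=a(\rho)=\rho^2(1-\rho)^2/108$ and $a'=da/d\rho$.

**Lemma 3** *For small $\mu,u,d,\zeta$,*

$$\ell=\log\phi(y|\mu,t)+d^4R(y,\theta),\qquad ER(\epsilon,\theta)=d^4A(\theta)+Q(\theta).$$

*Here $R$ is smooth, with all derivatives polynomially bounded in $y$. The function $Q$ is a quadratic form in $(\mu,u)$ with smooth coefficients, $A$ is smooth, and $A(0,1,0,\zeta,\pi_1)=-\frac34\rho^2\zeta^2-a$.*

*Proof* The function $J=\ell-\log\phi(y|\mu,t)$ is the logarithm of a sum of exponentials of quadratics in $y$. Its derivatives are therefore polynomially bounded. The mixture has mean $\mu$ and variance $t$. Its third and fourth cumulants are

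$$\rho(3ds+\omega d^3)=3\rho d^4\zeta,$$

$$\rho\{3s^2+6\omega d^2s+(1-6\rho)d^4\}=-\tfrac23\rho(1-\rho)d^4+O(d^5),$$

and the remaining part of its cumulant generating function is $O(d^5)$. Hence $J=d^4R$. At $\mu=u=d=0$,

$$R=R_0:=\tfrac12\rho\zeta H_3(y)-\tfrac1{36}\rho(1-\rho)H_4(y),$$

where $H_j$ are the Hermite polynomials.

The mixture and $\phi(\cdot|\mu,t)$ have the same moments of order $j\le2$. So, for these $j$,

$$\int y^jJ\,\phi(y|\mu,t)dy=-\int y^j(e^J-1-J)\,\phi(y|\mu,t)dy=O(d^8).$$

Thus $(\mu',t')\mapsto\int R\,\phi(y|\mu',t')dy$ and its gradient, evaluated at $(\mu,t)$, are $d^4$ times smooth functions. Expand this function about $(\mu,t)$ and evaluate it at $(0,1)$ to obtain the decomposition. The case $j=0$ gives $A(0,1,0,\zeta,\pi_1)=-\frac12ER_0^2$, which is the stated value. □

### One iteration

For a state with $g=\langle d\rangle>0$, put

$$w=d/g-1,\qquad r=w-W_\lambda,\qquad u_0=\tau+\rho g^2-1,\qquad e=s+\omega g^2/3 .$$

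Call the state *regular* if

$$\|M-\hat m\|\le g^{5.4},\quad|u_0|\le g^5,\quad|e|\le g^{3.1},\quad\|w\|\le g^{1.75},\quad\sup|r|\le g^{1.77}.$$

Call it *settled* if, in addition,

$$\sup|r|\le g^{2.4},\quad\mathcal E(r)\le g^{6.8},\quad h\|w'\|_2\le g^{2.9},\quad|\langle M-\hat m\rangle|\le g^{7.1}.$$

We write $\Delta$ for the increment over one iteration.

**Lemma 4** *As long as $(g,\pi_1)$ is admissible, regular states stay regular and settled states stay settled. From a regular state, $\Delta\log g=O(g^{4.45})$ and $\Delta\pi_1=O(g^{6.2})$, and a settled state is reached within $g^{-3}$ iterations.*

*Proof* **Step 1: scores.** In a regular state,

$$\mu=O(N),\qquad u=u_0+\lambda w+O(g^{5.5})=O(g^{3.75}),\qquad\zeta=e/g^3+O(g^{0.75})=O(g^{0.1}).\tag{8}$$

Let $z=Y-M(X)$ and $P_i=p_{i1}-\pi_1$. Subscripts on $\ell$ denote derivatives in the coordinates $(\mu,d,\tau,s,\pi_1)$, and subscripts on $R$ denote derivatives in $\theta$. The chain rule gives

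$$\begin{aligned}
&\ell_\mu=z/t+d^4R_\mu,\qquad \ell_\tau=(z^2-t)/(2t^2)+d^4R_t,\qquad \ell_s=dR_\zeta,\\
&\ell_d/d=2\rho\ell_\tau+(\tfrac23\omega-3d\zeta)\ell_s+d^2(4R+dR_d),\\
&P/\rho=d\ell_\mu+(s+\omega d^2)\ell_\tau-\tfrac23d^2\ell_s+d^4R_\pi .
\end{aligned}\tag{9}$$

The last line holds because $P/\rho$ is the derivative in $\pi_1$ at fixed $m_j$ and $\sigma_j^2$. By Lemma 3 and (8), $R$ and its first derivatives are centred. So are $z$, $\ell_\mu$, $\ell_\tau$, $\ell_s/g$, $\ell_d/g$ and $P/g$.

Apply (4) with $\theta_0=(0,1,g,e/g^3,\pi_1)$. The error is $O(g^{4.2})$ for $R$ and its derivatives. It is $O(g^{5.1})$ for $(z^2-t)/(2t^2)$, which involves only $(\mu,t)$. Use also Lemma 3, (5), $\langle w\rangle=0$ and $\langle z\rangle=b+O(g^{5.4})$. We obtain

$$\langle\ell_\mu\rangle=O(g^{5.4}),\qquad2\langle\ell_\tau\rangle=-u_0+O(g^{5.1}),\qquad\langle\ell_s\rangle=-\tfrac32\rho^2g^2e+O(g^{5.2}),\tag{10}$$

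$$\begin{aligned}
&\langle\ell_d/d\rangle=2\rho\langle\ell_\tau\rangle+\tfrac23\omega\langle\ell_s\rangle-8ag^6+O(g^{6.2}),\\
&\langle d^4R\rangle=-ag^8+O(g^{8.2}),\qquad\langle d^4R_\pi\rangle=-\omega a'g^8+O(g^{8.2}).
\end{aligned}\tag{11}$$

Since $N\|w\|\le g^{5.2}$, (9) and (10) give $\Delta\pi_1=\langle P\rangle=O(g^{6.2})$.

**Step 2: curves.** Let $q=\pi_1+SP$, where $SP=O(gN)$. The M-step gives exactly

$$M^+-\hat m=(\langle P\rangle-SP)d^+,\qquad q(1-q)d^+=S(PY)-\hat m\,SP .\tag{12}$$

By (5), the right side of the second identity is $S(Pz)+O(gN^2)$. We have

$$p_{i1}(Y_i-m_1)=\sigma_1^2(\pi_1\ell_\mu+\ell_d),\qquad p_{i2}(Y_i-m_2)=\sigma_2^2(\pi_2\ell_\mu-\ell_d).$$

Since $P_i=\pi_2p_{i1}-\pi_1p_{i2}$, this yields

$$Pz=\rho dV+d(\rho+\omega P),\qquad V:=\{s\ell_\mu+\rho^{-1}(\tau+\omega s)\ell_d\}/d .$$

Moreover, $q(1-q)=\rho+\omega SP-(SP)^2$ and $S(dP)-Sd\cdot SP=O(g^2N\|w\|)$. Hence

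$$d^+=Sd+S(dV)+O(g^{7.2}).\tag{13}$$

By (9), $V$ is $2\ell_\tau$ plus $g$ times a centred field. By (10) and (11),

$$\langle V\rangle=2\langle\ell_\tau\rangle+\frac{2\omega}{3\rho}\langle\ell_s\rangle-\frac{8a}\rho g^6+O(g^{6.2}).\tag{14}$$

The field $2\ell_\tau-\xi$ is $N$ times a field, and its mean is $-u+O(N^2)$. So (3) and (8) give $S(2\ell_\tau)=\Xi-\lambda\bar Sw+O(g^5)$. Divide (13) by $g$, and note that $\langle\bar Sw\rangle=O(\nu\|w\|)$ and $\langle\Xi\rangle=O(g^{5.1})$. We get $\Delta\log g=O(g^{4.45})$ and

$$w^+=\bar Sw+S(2\ell_\tau)+O(g^{4.45})=(1-\lambda)\bar Sw+\Xi+O(g^{4.45}).\tag{15}$$

Now (12) gives $M^+-\hat m=O(g^{5.45})$. With (6), it also gives $\langle M^+-\hat m\rangle=O(g^{7.2})$.

**Step 3: variances.** Expand $(Y-m_j^+)^2$ about $m_j$, and use

$$p_{ij}\{(Y_i-m_j)^2-\sigma_j^2\}=2\sigma_j^4(\pi_j\ell_\tau\pm\ell_s),$$

with the plus sign for $j=1$. By Step 2, $\Delta m_j$ is a bounded multiple of $g\Delta w$ plus $O(g^{5.4})$. The cross term is therefore $O(Ng^{2.75})$ by (5). Since $\sigma_j^2=1+O(g^2)$,

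$$\Delta\tau=2\langle\ell_\tau\rangle+O(\mathcal R),\qquad\Delta s=\frac2\rho\langle\ell_s\rangle+O(\mathcal R),\qquad\mathcal R=g^{6.2}+g^2\langle(\Delta w)^2\rangle .\tag{16}$$

Here $\mathcal R=O(g^{5.5})$. By (10),

$$u_0^+=O(g^{5.1}),\qquad e^+=(1-3\rho g^2)e+O(g^{5.2}).$$

**Step 4: invariance.** The equation for $W$ gives $\sup|W_{\lambda^+}-W_\lambda|\le|\Delta\lambda|\sup|W_\lambda|/\lambda^+$. So (15) yields

$$r^+=(1-\lambda)\bar Sr+r_1,\qquad\sup|r_1|\le Cg^{4.45}.$$

By Lemma 2(i), $\mathcal E(r)-\mathcal E(\bar Sr)\ge c\|(I-\bar S)r\|_2^2$. This absorbs the cross term in $\mathcal E(r^+)$, and hence

$$\sup|r^+|\le(1-\lambda)\sup|r|+Cg^{4.45},\qquad\mathcal E(r^+)\le(1-\lambda)\mathcal E(r)+Cg^{8.9}.\tag{17}$$

Also, (15) and Lemma 2 give

$$\|w^+\|\le Cg^{1.77},\qquad h\|(w^+)'\|_2\le C\mathcal E(w)^{1/2}+CN .$$

The last bound is $O(g^{2.95})$ once $\mathcal E(r)\le g^{6.8}$. For small $g_1$, these estimates and those of Steps 2 and 3 preserve every inequality in the two definitions. Since $\lambda\asymp g^2$, (17) reaches the settled bounds in $O(g^{-2}\log(1/g))$ iterations. □

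**Lemma 5** *There are functions of the state, $\tilde x=\log g+O(g)$ and $\tilde y=\log(\pi_1/\pi_2)+O(g^4)$, such that from a settled admissible state*

$$\Delta\tilde x=D-\frac{8a}{\rho}g^6+O(g^{6.2}),\qquad\Delta\tilde y=gb+\omega g^2D-\omega a'g^8+O(g^{8.1}).$$

*Proof* We have $(I-\bar S)W=\Xi-\lambda\bar SW=O(N)$. In a settled state, Lemma 2 and (15) therefore give

$$\|(I-\bar S)w\|_2+\|\Delta w\|_2=O(g^{3.4}),\qquad|(I-\bar S)w|_*=O(g^{2.9}),\qquad\mathcal E(w)=D+O(g^{6.3}).\tag{18}$$

By (3), $\langle(\Delta w)^2\rangle=O(g^{6.8})$. So $\mathcal R=O(g^{6.2})$ in (16).

**The gap.** By (13),

$$\Delta\langle\chi\log d\rangle=\Big\langle\chi\frac{(S-I)w}{1+w}\Big\rangle+\Big\langle\chi\frac{S\{(1+w)V\}}{1+w}\Big\rangle+O(g^{6.2}).$$

Symmetrization gives

$$\langle\chi(S-I)w\rangle=\frac1{2n^2}\sum_{i,i'}K_h(X_i-X_{i'})\{w(X_{i'})-w(X_i)\}\Big\{\frac1{f(X_i)}-\frac1{f(X_{i'})}\Big\}.$$

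This is $O(h^2\|w'\|_1)=O(g^{6.35})$. Expand $1/(1+w)=1-w+O(g^{3.5})$. By Lemma 1 and (18), the first term is then $\mathcal E(w)+O(g^{6.3})$.

Next, $(1+w)\bar S\{1/(1+w)\}=1+(I-\bar S)w+O(g^{3.5})$. By (6), (5) and (18), the second term is $\langle V\rangle+O(g^{6.35})$. Now (14) and (16) prove the first equation, with

$$\tilde x=\langle\chi\log d\rangle-(\tau-1)-\omega s/3 .$$

**The proportion.** We average the four terms of $P/\rho$ in (9). Take the inner product of the first equation in (15) with $w$, and use (6), (5) and (18). This gives

$$2\langle w\ell_\tau\rangle=D+\tfrac12\Delta(w,w)+O(g^{6.2}).$$

We have $s+\omega d^2=e+\frac23\omega g^2+2\omega g^2w+O(g^{5.5})$. So (10) and (16) give

$$\langle(s+\omega d^2)\ell_\tau\rangle=\omega g^2\{D+\tfrac13\Delta\tau+\tfrac12\Delta(w,w)\}+O(g^{8.1}),$$

$$\tfrac23\langle d^2\ell_s\rangle=\tfrac13\rho g^2\Delta s+O(g^{8.2}).$$

The term $\langle d^4R_\pi\rangle$ is given in (11). For the remaining term, (5), (8) and the two bounds on $M-\hat m$ give

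$$\langle d\ell_\mu\rangle=\langle dz\rangle+O(g^{8.2})=gb+g\langle w(Y-\hat m)\rangle+O(g^{8.1}).$$

By Lemma 1,

$$\langle w(Y-\hat m)\rangle=\langle\epsilon(I-\bar S)w\rangle+O(N^2\|w\|).$$

By (15), $(I-\bar S)w=-\Delta w+\Xi+O(g^{3.75})$. Hence (5) and Lemma 2(ii) give

$$\langle w(Y-\hat m)\rangle=-\Delta\langle\epsilon w\rangle+O(g^{7.2}).$$

Define

$$\tilde y=\log\frac{\pi_1}{\pi_2}-\tfrac13\omega g^2(\tau-1)+\tfrac13\rho g^2s-\tfrac12\omega g^2(w,w)+g\langle\epsilon w\rangle .$$

By Lemma 4, the increments of the coefficients $g$, $\omega g^2$ and $\rho g^2$ contribute $O(g^{8.2})$ to $\Delta\tilde y$. Also $\Delta\log(\pi_1/\pi_2)=\langle P\rangle/\rho+O(g^{12})$. Adding the four terms proves the second equation. □

### Initial values

**Lemma 6** *Under (I1), (I2) or (I3), with probability tending to one, GEM reaches a regular state in a fixed number of iterations. At that state, $(nh)^{-0.144}\le g\le2g_0$ and $|\pi_1-\pi_1^{(0)}|\le Cg_0$.*

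*Proof* Under (I3) the initial state is regular, by Lemmas 1 and 2(iii).

Under (I1) or (I2), apply (3) inductively. For any fixed number of iterations, $(\pi_j,m_j-m,\sigma_j^2)$ is within $O(\nu)$ of the iterate of population EM for a two-component normal mixture fitted to $N(0,1)$. Population EM has $\mu=0$ and $t=1$ after one step. It therefore suffices to show that it reaches a small $d>0$ with $s+\omega d^2/3=O(d^4)$.

Under (I1), symmetry is preserved. After one step, the half-gap $\delta\in(0,1)$ is updated by

$$\delta^+=E\{\epsilon\tanh(c\epsilon)\},\qquad c=\delta/(1-\delta^2).$$

Integration by parts and the strict Cauchy–Schwarz inequality give

$$\delta^+=c\{1-E\tanh^2(c\epsilon)\}<c\{1-(\delta^+)^2\}.$$

Hence $0<\delta^+<\delta$. By continuity of the update, the half-gap decreases to zero. Throughout, $s=\omega=0$.

Under (I2), write $s=d^2(\varsigma-\omega/3)$, so that $|\varsigma|\le1/3$ initially. The third cumulant is $3\rho d^3\varsigma$. Repeat the proof of Lemma 3 with $d^3$ in place of $d^4$. At $\mu=0$ and $t=1$, the derivatives of $E\ell$ in $\mu$ and $t$ are $O(d^6)$, and

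$$E\ell=\text{const}+d^6\tilde A(d,\varsigma,\pi_1),\qquad\tilde A(0,\varsigma,\pi_1)=-\tfrac34\rho^2\varsigma^2 .$$

The function $\tilde A$ is smooth, and it is even in $d$ by the reflection $y\mapsto-y$. Thus

$$E\ell_s=-\tfrac32\rho^2d^4\varsigma+O(d^6),\qquad E\ell_d=O(d^5),\qquad EP=O(d^6).$$

Use the identities of Steps 2 and 3 of Lemma 4, with expectations in place of $S$ and $\langle\cdot\rangle$. They give

$$\Delta d=O(d^5),\qquad\Delta\pi_1=O(d^6),\qquad\Delta\varsigma=-3\rho d^2\varsigma+O(d^4).$$

After $\lceil d^{-3}\rceil$ steps, $\varsigma=O(d^2)$, while $\log d$ and $\pi_1$ have changed by $O(d)$. □

### Proofs of the theorems

*Proof of Theorems 1 and 2.* **Step 1: the limit of $\beta_n$.** Write $b=\langle\epsilon L\rangle-\langle B_n\rangle$, where $L=1-\hat fS(1/\hat f)$ and $B_n=Sm-m$. By (7), $L=O(\nu)$ on $[2h,1-2h]$. For $0\le x\le2$, both $L(hx)$ and $L(1-hx)$ equal $\Lambda(x)+O(\nu)$. Given the design, $\langle\epsilon L\rangle$ is therefore centred normal with variance

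$$\frac hn\Big[\{f(0)+f(1)\}\int_0^2\Lambda^2+o(1)\Big]+O(\nu^2/n).$$

Let $B=E(\hat fB_n)/E\hat f$. By (7), $B_n-B=O(h\nu)$. So (3) gives

$$\langle B_n\rangle=\langle B\rangle+\int\frac{\hat fB_n-B\hat f}{E\hat f}\,f+O(h\nu^2).$$

Both $\langle B\rangle-\int Bf$ and the displayed integral are averages of independent centred variables bounded by $Ch$. They are therefore $O_p(hn^{-1/2})$. Taylor expansion, on $[h,1-h]$ and on the two boundary strips separately, gives $\int Bf=h^2\{\mathfrak b+o(1)\}$. Since $\beta_n=2nh\sqrt{\kappa_2}\,b$, both limits in Theorem 2 follow. In particular, $\beta_n=O_p(1)$.

**Step 2: the gap.** Take $\varepsilon=\min_j\pi_j^{(0)}/2$, and take $g_0$ small compared with $g_1$. By Lemmas 4 and 6, the state becomes settled within $O(\eta^{-4})$ iterations. While it passes from regular to settled, $\log g$ and $\pi_1$ change by $O(g)$.

Let $v=\log\{g/\Gamma_n(\pi_1)\}$, so that $D=(8a/\rho)g^6e^{-7v}$. Define $\tilde v$ in the same way, using $\tilde x$ and $\tilde y$ in place of $\log g$ and $\log(\pi_1/\pi_2)$. Then $\tilde v=v+O(g)$. Lemma 5 gives $\Delta\tilde y=O(g^{7.9})$ and

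$$\Delta\tilde v=\frac{8a}\rho g^6(e^{-7v}-1)+O(g^{6.2}),\qquad g\asymp\eta e^{\tilde v}.\tag{19}$$

Fix a small $\delta>0$. For large $n$, (19) gives the following bounds, as long as the state is admissible.

- If $\tilde v\ge1$, then $\Delta\tilde v\le-cg^6$.
- If $\delta\le\tilde v\le1$, then $\Delta\tilde v\le-c_\delta\eta^6$.
- If $\tilde v\le-\delta$, then $\Delta\tilde v\ge c_\delta\eta^6e^{-\tilde v}$.

The steps are uniformly small, and they are $o(1)$ when $\tilde v\le1$. So $\tilde v$ moves monotonically into $[-\delta,\delta]$ within $C_\delta\eta^{-6}$ iterations, and then stays in $[-2\delta,2\delta]$.

During this approach, $\tilde y$ moves by at most

$$C\sum_{\tilde v\ge1}g^{1.9}|\Delta\tilde v|+C_\delta\eta^{1.9}\le Cg_0^{1.9}+o(1).$$

Also, $g$ stays between $c(nh)^{-0.144}$ and $Cg_0$. Since $\nu^{1/3.45}=o\{(nh)^{-0.144}\}$, induction on $l$ shows that the state stays admissible throughout the approach.

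**Step 3: the proportion.** Work on the event $|\beta_n|\le B_0$. Now $g\asymp\eta\to0$, so we may decrease $\varepsilon$. Choose it so that $\Psi^{-1}([-B_0,B_0])$ and the current $\pi_1$ lie well inside $[\varepsilon,1-\varepsilon]$. Note that

$$a'=\frac{8a}{\rho}\cdot\frac{1-2\rho}{4(1-\rho)} .$$

For $|\tilde v|\le2\delta$, Lemma 5 therefore becomes

$$\Delta\tilde y=\frac g{2nh\sqrt{\kappa_2}}\{\beta_n-\Psi(\pi_1)+O(\delta)+o(1)\}.$$

The prefactor is of order $\eta^8$. Given $\delta'>0$, take $\delta$ sufficiently small. Whenever $|\pi_1-\Psi^{-1}(\beta_n)|>\delta'$, $\tilde y$ then moves toward the logit of $\Psi^{-1}(\beta_n)$ by at least $c\eta^8$. Thus the state stays admissible for all $l$. After $C\eta^{-8}$ iterations, $\pi_1$ stays within $2\delta'$ of $\Psi^{-1}(\beta_n)$.

Since $\beta_n=O_p(1)$ and $\delta,\delta'$ are arbitrary, this proves Theorem 2 and the lower bound on $\rho^{(l)}$. It also proves that $\sup_{l\ge l_n}|v|=o_p(1)$ whenever $l_n\eta^6\to\infty$. The expansions in Theorem 1 now follow from regularity, which gives

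$$M=m+O(N),\quad d=g\{1+o(1)\},\quad\tau=1-\rho g^2+o(g^2),\quad s=-\omega g^2/3+o(g^2).\qquad□$$

*Proof of Theorem 3.* The state is settled and $v=o_p(1)$. We have $M-\hat m=O(g^{5.4})$ and $\hat\sigma^2-1=O(g^{5.1})$. So the average log-likelihood of the one-component fit is $\langle\log\phi(z|0,1)\rangle+O(g^{8.8})$. Expand $\log\phi(z|0,1+u)$ in $u$, and use Lemmas 1 and 3, (8) and (11):

$$\frac Tn=\frac12\langle u\xi\rangle-\frac14\langle u^2\rangle-ag^8+O(g^{8.2})=\frac\lambda2\langle w\xi\rangle-\frac{\lambda^2}4(w,w)-ag^8+O(g^{8.2}).$$

By (6), (18) and Lemma 2(ii), $\langle w\xi\rangle=(w,\Xi)+O(g^{6.3})$. Substitute $w=W+r$ and $\Xi=(I-\bar S)W+\lambda\bar SW$. The settled bounds on $r$ and Lemma 2 give

$$(w,\Xi)=\mathcal E(W)+\lambda(W,W)+O(g^{6.1})=2D+O(g^{6.1}),\qquad\lambda(w,w)=D+O(g^{6.1}).$$

Finally, $\lambda D=16ag^8e^{-7v}$. Hence

$$\frac Tn=\Big\{1-\frac14-\frac1{16}+o_p(1)\Big\}\lambda D,\qquad\lambda D=\frac{\sqrt\rho\;g}{nh\sqrt{\kappa_2}} .$$

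Since $g=\Gamma_n(\pi_1)\{1+o_p(1)\}$, the theorem follows. □
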